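# Complexity thresholds for biaffine variational disclusion problems with applications

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the disclusion problem $G(y,v)\notin-\operatorname{int}C$ for all $v\in Y$, where $Y$ is compact and convex, $C\subset\mathbb R^m$ is a closed convex pointed cone with nonempty interior, $G$ is biaffine and $C$-quasiconvex in $v$, and $G(y,y)\notin-\operatorname{int}C$. Suppose that $Y$ is a rational polytope and the tolerance $\varepsilon$ is written in binary. We show that an $\varepsilon$-solution can be found in polynomial time if $m\le3$ and $C$ admits efficient projections, and that the problem is PPAD-hard for the Lorentz cone in $\mathbb R^4$. If $m\ge 4$ and $Y$ is a convex body of fixed dimension given by a separation oracle, then $O(\varepsilon^{-(m-3)/2}\log(1/\varepsilon))$ calls suffice for every cone, and $\Omega(\varepsilon^{-(m-3)/2})$ calls can be necessary for the Lorentz cone. As an application, the associated bilevel problem is shown to be NP-hard already for $m=3$.

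**Keywords** Variational disclusion problem · Vector equilibrium problem · $C$-quasiconvex map · PPAD · Oracle complexity · Bilevel problem

## 1 Introduction

Let $Y$ be a nonempty compact convex subset of $\mathbb R^n$, let $C\subset\mathbb R^m$ be a closed convex pointed cone with an interior point $e$, and let $G:Y\times Y\to\mathbb R^m$ be continuous. Lin, Wang and Chuang [1] studied systems of variational inclusion and disclusion problems. For a single index and a constant constraint map, their problems (SEP2) and (SEP1) become, respectively:

(**VIP**) Find $\bar y\in Y$ such that $G(\bar y,v)\in C$ for all $v\in Y$.

(**VDP**) Find $\bar y\in Y$ such that $G(\bar y,v)\notin-\operatorname{int}C$ for all $v\in Y$.

We call $y\in Y$ an *$\varepsilon$-solution* of (VDP) if $G(y,v)+\varepsilon e\notin-\operatorname{int}C$ for all $v\in Y$. Let $Q_\varepsilon$ be the set of these points and let $Q=Q_0$. For a linear function $\phi$, we also consider the bilevel problem

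(**BLP**) Minimize $\phi(y)$ subject to $y\in Q$.

In [1], both (VIP) and (VDP) are derived from Theorem 3.3 on inclusions $G\subseteq H$. For (VDP), the relevant hypotheses of that theorem and of its Corollary 3.2 are as follows.

- **(H1)** For each $v\in Y$, $y\mapsto G(y,v)$ is affine.
- **(H2)** For each $y\in Y$, $v\mapsto G(y,v)$ is $C$-quasiconvex.
- **(H3)** For each $y\in Y$, $G(y,y)\notin-\operatorname{int}C$.

The corollary prints the last condition for all pairs $(y,v)$, which would make its conclusion trivial. We read it on the diagonal, as in the theorem.

The proof of Theorem 3.3 in [1] uses affinity to show that the solution set is convex. In particular, (VIP) is a convex feasibility problem for every $m$. This argument does not reach (VDP), since $H=\mathbb R^m\setminus(-\operatorname{int}C)$ is not convex for $m\ge2$. Solutions still exist, by the KKM lemma. We ask how far the benefits of convexity extend from the inclusion problem to the disclusion problem.

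In this paper, we answer this question for biaffine maps $G$, that is, maps affine in each variable separately. Write $L^m=\{(w,\tau)\in\mathbb R^{m-1}\times\mathbb R:\tau\ge|w|\}$ for the Lorentz cone. Under (H1)–(H3), and in the input models of Sect. 2, we prove the following.

1. An $\varepsilon$-solution of (VDP) can be found in polynomial time for every computable cone with $m\le3$. For $C=L^4$ the problem is PPAD-hard (Corollary 3.1, Theorems 3.3 and 3.4).
2. For $m\ge4$, the worst-case number of separation oracle calls is $\varepsilon^{-(m-3)/2}$, up to a logarithmic factor. The upper bound holds for every cone. The lower bound holds for $L^m$ and one fixed map $G$. It is unconditional and allows randomization (Corollary 3.1, Theorem 3.2).
3. If (H2) is omitted, the threshold drops by one. The problem remains polynomial for computable cones with $m\le2$, and it is PPAD-hard for $C=\mathbb R^3_+$ (Theorem 3.4).
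4. (BLP) is polynomial for rational polyhedral cones given by inequalities, and NP-hard for $C=L^3$ (Theorem 4.2).

The lower bounds apply a fortiori to the systems in [1]. The upper bounds concern the single problems stated above.

Kapron and Samieefar [2] proved that general variational and quasi-variational inequalities are PPAD-complete. Anagnostides, Panageas and Yan [3] showed that the complexity of affine variational inequalities depends on the shape of the domain. These results do not settle our question, because $\langle F(y),v-y\rangle$ is in general not affine in $y$. Indeed, a scalar problem satisfying (H1)–(H3) reduces to a zero-sum game. The nearest analogues of our thresholds concern games of low rank. Adsul et al. [4] solved rank-one games by bisection, and Mehta [5] proved PPAD-hardness for rank three. Our result on (BLP) is akin to the NP-hardness of quadratic programming with one negative eigenvalue, due to Pardalos and Vavasis [6].

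We use several known tools. Subdivision guided by a topological invariant, and lower bounds for Brouwer's theorem, come from [7–9]. Projecting an exterior grid onto a convex body is the method of Dudley [10] and Bronshtein and Ivanov [11]. Evaluating a circuit by a weighted linear program is an idea of [5]. The short description of a parabola by the tent map comes from Yarotsky [12] and Beach et al. [13].

There are two new steps. First, (H2) reduces the search to a boundary of dimension $m-2$, on which a mesh of order $\sqrt\varepsilon$ is enough. Second, the map (3.3) below encodes every Brouwer problem of that dimension while satisfying (H1)–(H3).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. As in [1], a map $g:Y\to\mathbb R^m$ is *$C$-quasiconvex* if, whenever $v$ lies on a segment $[v_1,v_2]\subseteq Y$, either $g(v_1)\in g(v)+C$ or $g(v_2)\in g(v)+C$.

Let $\sigma(z)=\min\{s\in\mathbb R:se-z\in C\}$. Then $y\in Q_\varepsilon$ if and only if $\sigma(G(y,v))\ge-\varepsilon$ for all $v\in Y$. Unless stated otherwise, coordinates are chosen so that $e=(0,\dots,0,1)$. For $\xi\in\mathbb R^{m-1}$ put $\hat\xi=(\xi,1)$, and let
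$$D=\{\xi\in\mathbb R^{m-1}:\langle\hat\xi,c\rangle\ge0\text{ for all }c\in C\}.$$
The set $D$ is compact and convex, and $\sigma(z)=\max_{\xi\in D}\langle\hat\xi,z\rangle$. Let $\Pi$ be the metric projection onto $D$. For $C=L^m$, the set $D$ is the unit ball and $\sigma(w,\tau)=|w|+\tau$.

We call $C$ *computable* if, for rational $p$ and $\delta>0$, a rational point of $D$ within $\delta$ of $\Pi(p)$ can be found in polynomial time. Lorentz cones and rational polyhedral cones are computable.

We use two input models. In both, the hypotheses on $G$ are promised and need not be verified.

- In the *explicit model*, the input consists of a rational polytope $Y$ given by linear inequalities, a rational biaffine map $G$, and a rational $\varepsilon>0$ written in binary. The dimension $n$ is part of the input.
- In the *oracle model*, we fix $n$, $C$, a biaffine map $G$ and two balls in $\mathbb R^n$. The unknown convex body $Y$ lies between these balls. Given a point, an oracle either confirms that it belongs to $Y$ or returns a separating hyperplane. Only oracle calls are counted.

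**Lemma 2.1** *Suppose that (H2) holds and let $y\in Y$.*

*(i) If $v\in\operatorname{co}\{v_1,\dots,v_k\}\subseteq Y$, then $G(y,v_j)\in G(y,v)+C$ for some $j$.*

*(ii) There exists $v^*\in Y$ such that $G(y,Y)\subseteq G(y,v^*)+C$.*

*Proof* Part (i) follows by induction on $k$, since $C+C=C$. For (ii), choose a linear functional $\varphi$ that is positive on $C\setminus\{0\}$, and let $v^*$ minimize $\varphi(G(y,\cdot))$. Fix $v\in Y$. The conditions $G(y,v^*)\in G(y,v')+C$ and $G(y,v)\in G(y,v')+C$ define two nonempty closed sets of points $v'$ that cover $[v^*,v]$. Hence some $v'$ satisfies both. Minimality gives $G(y,v')=G(y,v^*)$. □

For $\xi\in D$, let
$$Q_\varepsilon(\xi)=\{y\in Y:\langle\hat\xi,G(y,v)\rangle\ge-\varepsilon\text{ for all }v\in Y\}.$$
This is a subset of $Q_\varepsilon$, and it is convex under (H1). A *test at $\xi$* has one of two outcomes. It *succeeds* by returning a point of $Q_\varepsilon(\xi)$, or it *fails* by returning a point $v_\xi\in Y$ such that
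$$\langle\hat\xi,G(y,v_\xi)\rangle<-\varepsilon/3\quad\text{for all }y\in Y.\tag{2.1}$$

To perform a test, it suffices to find $(y,v)\in Y\times Y$ with
$$\max_{y'\in Y}\langle\hat\xi,G(y',v)\rangle-\min_{v'\in Y}\langle\hat\xi,G(y,v')\rangle\le\varepsilon/3.$$
We return $y$ if $\langle\hat\xi,G(y,v)\rangle\ge-2\varepsilon/3$, and $v$ otherwise. Such a pair exists by Sion's minimax theorem [14] if (H1) and (H2) hold, or if $G$ is biaffine. In the explicit model it is found by linear programming. In the oracle model we use the following result.

**Theorem 2.1** [15] *Fix a biaffine real function and two balls in $\mathbb R^n$. For a convex body $Y$ between these balls, a pair in $Y\times Y$ with saddle point gap at most $\delta\le 1/2$ can be found with $O(\log(1/\delta))$ calls to a separation oracle for $Y$.*

Our lower bounds start from the next two theorems. A *discrete Brouwer function* is a map $F:\{0,\dots,N\}^r\to\{0,\pm e_1,\dots,\pm e_r\}$, where the $e_i$ are the unit vectors, such that $k+F(k)\in\{0,\dots,N\}^r$ for all $k$, and $\|F(k)-F(k')\|_\infty\le1$ whenever $\|k-k'\|_\infty\le1$.

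**Theorem 2.2** [9, Theorem 2.2] *Fix $r\ge2$. A randomized algorithm that finds a zero of every discrete Brouwer function uses an expected number $\Omega(N^{r-1})$ of evaluations in the worst case.*

**Theorem 2.3** [5, Theorem 14] *It is PPAD-hard to find a fixed point of a map $\Phi:[0,1]^2\to[0,1]^2$ given by a circuit that uses rational constants, addition, maximum, and multiplication by rational constants.*

## 3 Complexity results for a solution of variational disclusion problems

We begin with the upper bound. It does not require $G$ to be affine in $v$.

**Theorem 3.1** *Let $m\ge3$. Suppose that (H1)–(H3) hold, that $|G|\le\Gamma$ on $Y\times Y$, and that $0<\varepsilon\le\Gamma/2$. Then an $\varepsilon$-solution of (VDP) can be found with*
$$O(\log(\Gamma/\varepsilon))\ \text{tests if }m=3,\qquad O\big((\Gamma/\varepsilon)^{(m-3)/2}\big)\ \text{tests if }m\ge4.$$
*The constants depend only on $C$ and $e$. The procedure accesses $Y$ only through the tests.*

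*Proof* Put $r=m-2$. Choose an integer $R$ with $D\subseteq[-R+1,R-1]^{m-1}$, and let $B=[-R,R]^{m-1}$. Divide each facet of $B$ into $r$-dimensional cubical cells of side $h=2R\,2^{-N}\le1$. For each grid point $p$, choose $\xi_p\in D$ with $|\xi_p-\Pi(p)|\le h^2$, and put $u_p=p-\xi_p$.

There is a constant $K$, depending only on $m$ and $R$, such that any two vertices $p,p'$ of a cell satisfy
$$\langle u_p,\zeta-\xi_{p'}\rangle\le Kh^2\quad\text{for all }\zeta\in D.\tag{3.1}$$
Indeed, the left side equals
$$\langle u_p,\zeta-\xi_p\rangle+\langle u_{p'},\xi_p-\xi_{p'}\rangle+\langle u_p-u_{p'},\xi_p-\xi_{p'}\rangle.$$
For exact projections, the first two terms are nonpositive and the third is at most $|p-p'|^2\le rh^2$. Approximate projections change the sum by $O(h^2)$. We take the least $N$ for which $h\le1$ and $K\Gamma h^2\le\varepsilon/3$. Thus $2^N=O(\sqrt{\Gamma/\varepsilon})$.

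For $x\in\partial B$, let $\lambda_p(x)$ be the weights of multilinear interpolation. They are continuous, nonnegative, sum to one, and are supported on the vertices of the smallest cell face containing $x$. Put $u(x)=\sum_p\lambda_p(x)u_p$. On the facet $x_i=\pm R$ we have $\pm u_i(x)\ge1$. In particular, $|u(x)|\ge1$.

Testing a grid point $p$ will mean performing a test at $\xi_p$. The procedure stops at the first success. Suppose that all tests made so far have failed, and write $v_p$ for the point returned at $p$. Let $w(v)$ consist of the first $m-1$ coordinates of $G(v,v)$.

Let $P$ be a set of tested points and let $v\in\operatorname{co}\{v_p:p\in P\}$. By Lemma 2.1(i) and (2.1), some $p\in P$ satisfies
$$\langle\hat\xi_p,G(v,v)\rangle\le\langle\hat\xi_p,G(v,v_p)\rangle<-\varepsilon/3.$$
By (H3), some $\zeta\in D$ satisfies $\langle\hat\zeta,G(v,v)\rangle\ge0$. Subtracting, we obtain
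$$\langle w(v),\zeta-\xi_p\rangle>\varepsilon/3.\tag{3.2}$$
Hence $w$ has no zero on the convex hull of all the returned points.

Let $S$ be the union of the cell faces, including whole cells, all of whose vertices have been tested. For $x\in S$ put $v(x)=\sum_p\lambda_p(x)v_p$. We claim that $w(v(x))$ is not a positive multiple of $u(x)$. If $w(v(x))=\mu u(x)$ with $\mu>0$, then $\mu\le\Gamma$. By (3.1), $\langle w(v(x)),\zeta-\xi_p\rangle\le\Gamma Kh^2\le\varepsilon/3$ whenever $\zeta\in D$ and $\lambda_p(x)>0$. This contradicts (3.2).

Let $v_0$ be the first returned point. Define $W=-u$ on $\partial B$, and for $x\in S$ define
$$W(\rho x)=\begin{cases}w\big((1-2\rho)v_0+2\rho\,v(x)\big),&0\le\rho\le1/2,\\[2pt] (2-2\rho)\,w(v(x))-(2\rho-1)\,u(x),&1/2\le\rho\le1.\end{cases}$$
The map $W$ is continuous, and by the preceding two paragraphs it has no zero. Further failed tests enlarge its domain without changing its earlier values.

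Let $J\subset\partial B$ be an $r$-dimensional cube made of cells, with relative boundary in $S$. Then $W$ is defined on the boundary of the pyramid $\hat J=\operatorname{co}(J\cup\{0\})$. Call $J$ *essential* if $W|_{\partial\hat J}$ has no continuous extension $\hat J\to\mathbb R^{m-1}\setminus\{0\}$. Equivalently, this restriction has nonzero degree. This property is determined by the data already obtained.

First test all grid points on the relative boundaries of the facets of $B$. Then some facet is essential. Otherwise the extensions would glue to a continuous map on $B$ that has no zero and equals $-u$ on $\partial B$, contrary to the Poincaré–Miranda theorem.

Given an essential cube of side $2^jh$ with $j\ge1$, cut it into $2^r$ equal cubes and test all grid points on their relative boundaries. By gluing again, one of the smaller cubes is essential, and we continue with it. If no test succeeded, after $N$ rounds we would have an essential cell $J$ with all its vertices tested. But then $J\subseteq S$, and $W$ itself is an extension to $\hat J$ without zeros. Therefore some test succeeds.

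The number of tests is $O\big(\sum_{j=1}^N2^{j(r-1)}\big)$. This is $O(N)$ for $r=1$ and $O(2^{N(r-1)})$ for $r\ge2$. □

**Corollary 3.1** *Suppose that $G$ is biaffine and that (H2) and (H3) hold.*

*(i) In the oracle model, an $\varepsilon$-solution can be found with $O(\log^2(1/\varepsilon))$ calls if $m=3$, and with $O(\varepsilon^{-(m-3)/2}\log(1/\varepsilon))$ calls if $m\ge4$.*

*(ii) In the explicit model, if $C\subset\mathbb R^3$ is a fixed computable cone, an $\varepsilon$-solution can be found in polynomial time.*

*Proof* Part (i) follows from Theorems 2.1 and 3.1.

For (ii), a bounding box for $Y$ gives a bound $\Gamma$ of polynomial length. The procedure then makes polynomially many tests, each by linear programming with data of polynomial length. It remains to decide whether a segment $J$ is essential.

On $J$, the values of $u$ lie in a half-plane that misses the origin. We may therefore replace the path $-u|_J$ by the straight segment between its end values without changing the degree. The closed curve $W|_{\partial\hat J}$ now consists of five polynomial arcs of degree at most two, with rational coefficients of polynomial length. Its winding number is computed exactly in polynomial time from the signs of the coordinates between their zeros. □

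We now construct examples showing that Corollary 3.1 is sharp. For $r\ge1$, let $U_r=[0,1]^r\times[0,1]^r\times[0,r+2]$. For $y=(p,q,t)$ and $v=(p',q',t')$ in $U_r$, put
$$\ell(y,v)=t'-t-2\langle q,p'\rangle,\qquad f(y,v)=\ell(y,v)+\tfrac12|p+q|^2,$$
and define the biaffine map
$$G_r(y,v)=\big(p+q,\ \ell(y,v)+\tfrac12,\ \ell(y,v)-\tfrac12\big)\in\mathbb R^{r+2}.\tag{3.3}$$

**Lemma 3.1** *Let $C=L^{r+2}$ and $c_r=4r+3$.*

*(i) $\sigma(G_r(y,v))\ge0$ if and only if $f(y,v)\ge0$. Moreover, $\sigma(G_r(y,v))\ge-\varepsilon$ implies $f(y,v)\ge-c_r\varepsilon$.*

*(ii) $G_r$ satisfies (H1)–(H3) on every nonempty compact convex subset of $U_r$.*

*(iii) If $p'=q$, then $f(y,v)=(t'-|q|^2)-(t-|p|^2)-\frac12|p-q|^2$.*

*Proof* Write $G_r(y,v)=(w,\tau)$. Then
$$2f(y,v)=|w|^2-\tau^2=\sigma(w,\tau)\,(|w|-\tau).$$
Since $|w|\ge\ell+\frac12$ and $|\ell|\le3r+2$, we have $1\le|w|-\tau\le|p+q|+2|\ell|+1\le8r+5$. This proves (i).

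Condition (H1) is clear. If $v\in[v_1,v_2]$, then
$$G_r(y,v_j)-G_r(y,v)=\big(\ell(y,v_j)-\ell(y,v)\big)(0,1,1).$$
The coefficient is nonnegative for at least one $j$, and $(0,1,1)\in C$. This gives (H2). Condition (H3) follows from (i), since $f(y,y)=\frac12|p-q|^2$. Part (iii) follows from the parallelogram identity. □

**Example 3.1** Let $\Phi:[0,1]^r\to[0,1]^r$ be continuous. Take $C=L^{r+2}$, $G=G_r$ and
$$Y=\operatorname{co}\{(p,\Phi(p),|p|^2):p\in[0,1]^r\}.$$
Applying Lemma 3.1 with $v=(q,\Phi(q),|q|^2)$, we see that every $\varepsilon$-solution satisfies
$$t-|p|^2+\tfrac12|p-q|^2\le c_r\varepsilon.\tag{3.4}$$
By strict convexity, $t\ge|p|^2$ on $Y$, and equality forces $q=\Phi(p)$. Thus an exact solution has $p=q=\Phi(p)$ and $t=|p|^2$. Conversely, such a point satisfies $f(y,v)\ge|p'-p|^2$ for all $v\in Y$. Hence
$$Q=\{(p,p,|p|^2):\Phi(p)=p\}.$$

To obtain lower bounds, we replace this convex hull by sets that are easier to describe.

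**Theorem 3.2** *Let $m\ge4$, $n=2m-3$, $C=L^m$ and $G=G_{m-2}$. There are two balls in $\mathbb R^n$ for which the following holds in the oracle model. Every randomized algorithm that returns an $\varepsilon$-solution on all instances satisfying (H1)–(H3) makes an expected number $\Omega(\varepsilon^{-(m-3)/2})$ of calls in the worst case.*

*Proof* Put $r=m-2$. Let $F$ be a discrete Brouwer function on $\{0,\dots,N\}^r$ and let $h=1/N$. Define $\chi(x)=1-3x^2+2|x|^3$ for $|x|\le1$, and $\chi(x)=0$ otherwise. The functions $\psi_k(p)=\prod_i\chi(p_i/h-k_i)$ form a partition of unity on $[0,1]^r$. Put
$$\Phi(p)=p+\frac h2\sum_k\psi_k(p)F(k).$$

The map $\Phi$ sends $[0,1]^r$ into itself. Indeed, $\Phi_i(p)\ge0$ is clear when $p_i\ge h$. If $p_i=xh$ with $0\le x\le1$, then only terms with $k_i=1$ can decrease the $i$th coordinate, and their total weight is $3x^2-2x^3\le2x$. So again $\Phi_i(p)\ge0$. The proof of $\Phi_i(p)\le1$ is symmetric.

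The derivative of $\chi$ is Lipschitz. Hence each $\nabla\Phi_i$ is $(K/h)$-Lipschitz for some $K\ge1$ depending only on $r$. It follows that
$$\gamma(p,q)=|p|^2+\frac hK\|q-\Phi(p)\|_\infty=\max_{i,\pm}\Big\{|p|^2\pm\frac hK\big(q_i-\Phi_i(p)\big)\Big\}$$
is convex on $[0,1]^{2r}$. Let
$$Y=\{(p,q,t)\in U_r:t\ge\gamma(p,q)\}.$$
This set contains $[0,1]^{2r}\times[r+1,r+2]$, so it lies between two balls that do not depend on $F$ or $N$. By Lemma 3.1, (H1)–(H3) hold. The value and a subgradient of $\gamma$ at $(p,q)$ are determined by the values of $F$ at the vertices of one grid cell containing $p$. Thus a separation call can be answered with at most $2^r$ evaluations of $F$.

Let $(p,q,t)$ be an $\varepsilon$-solution. Since $(q,\Phi(q),|q|^2)\in Y$, inequality (3.4) holds. Therefore
$$\|\Phi(p)-p\|_\infty\le\|\Phi(p)-q\|_\infty+|q-p|\le Kc_r\varepsilon/h+\sqrt{2c_r\varepsilon}.$$
There is a constant $\kappa=\kappa(r)>0$ such that the right side is less than $h/(2r)$ whenever $\varepsilon\le\kappa h^2$.

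Suppose that $F$ has no zero at the vertices of a cell containing $p$. Opposite unit vectors cannot both occur at these vertices, so $\|\Phi(p)-p\|_1=h/2$. This contradicts the preceding bound. Hence a zero of $F$ is found with $2^r$ more evaluations. Taking $N=\lfloor\sqrt{\kappa/\varepsilon}\rfloor$ in Theorem 2.2 gives the lower bound $\Omega(N^{r-1})=\Omega(\varepsilon^{-(m-3)/2})$. □

For the explicit model, we write circuits in the following form. There are rational affine functions $A_1,\dots,A_s$, the gate values are
$$z_k(p)=\max\{0,A_k(p,z_1(p),\dots,z_{k-1}(p))\},\qquad p\in[0,1]^r,$$
and the output is $\Phi(p)=(z_{s-r+1}(p),\dots,z_s(p))\in[0,1]^r$. Since $\max\{b,c\}=b+\max\{0,c-b\}$, a circuit with the operations of Theorem 2.3 and outputs in $[0,1]$ can be put in this form in polynomial time. In the next lemma, $Y$ has additional coordinates on which $G_r$ does not depend. Lemma 3.1 remains valid in this setting.

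**Lemma 3.2** *Let $r\in\{1,2\}$, $C=L^{r+2}$ and $G=G_r$. Given a circuit as above and a positive integer $M$, one can construct, in time polynomial in $M$ and the size of the circuit, a rational $\varepsilon>0$ and a rational polytope $Y$ of points $(p,q,t,z,g)$ with $(p,q,t)\in U_r$, such that:*

*(i) every $\varepsilon$-solution satisfies $\|z-z(p)\|_\infty\le2^{-M}$ and $\|\Phi(p)-p\|_\infty\le2^{-M}$;*

*(ii) every fixed point $p\in2^{-M}\mathbb Z^r$ of $\Phi$ is the first component of an exact solution with $z=z(p)$.*

*Proof* Let $a\ge1$ be an integer bounding the sum of the absolute values of the coefficients of each $A_k$, including its constant term. Put $\beta=1/(4a+1)$. Let $h=2^{-N}$, with $N$ least such that $7h\le2^{-M}\beta^s$, and let $\varepsilon=h^2/22$.

*The gates.* By induction, $0\le z_k(p)\le a^k$ and $z_k(\cdot)$ is $a^k$-Lipschitz for the maximum norm. Since $a\beta<1/4$, the function $\Theta(p)=\sum_k\beta^kz_k(p)$ takes values in $[0,1]$ and satisfies $|\Theta(p)-\Theta(p')|\le|p-p'|$.

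Suppose that
$$\max\{0,A_k(p,z_1,\dots,z_{k-1})\}\le z_k\le a^k\qquad(1\le k\le s),\tag{3.5}$$
and put $d_k=z_k-z_k(p)$. Then $d_k\ge-a\sum_{j<k}|d_j|$, so $|d_k|\le d_k+2a\sum_{j<k}|d_j|$. Multiply by $\beta^k$ and sum over $k$. As $2a\beta/(1-\beta)=1/2$, we obtain $\sum_k\beta^kd_k\ge\frac12\sum_k\beta^k|d_k|$. Hence
$$\sum_k\beta^kz_k\ge\Theta(p)+\tfrac12\beta^s\|z-z(p)\|_\infty.\tag{3.6}$$

*The parabola.* Let $\Lambda(x)=\min\{2x,2-2x\}$ on $[0,1]$, with iterates $\Lambda^j$. Put $V_N(x)=\sum_{j=1}^N4^{-j}\Lambda^j(x)$ and $\pi(x)=x-V_N(x)$. Iterating the identity
$$x(1-x)=\tfrac14\Lambda(x)+\tfrac14\Lambda(x)\big(1-\Lambda(x)\big)$$
gives $\pi(x)=x^2+h^2\Lambda^N(x)(1-\Lambda^N(x))$. Thus $\pi$ is the piecewise linear interpolant of $x^2$ at the multiples of $h$. In particular, $x^2\le\pi(x)\le x^2+h^2/4$, and
$$\pi(x')\ge x^2+2x(x'-x)+h|x'-x|\qquad(x\in h\mathbb Z\cap[0,1],\ x'\in[0,1]).\tag{3.7}$$

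If $g_0=x$ and $0\le g_j\le\Lambda(g_{j-1})$ for $1\le j\le N$, then $\sum_{j=1}^N4^{-j}g_j\le V_N(x)$. Indeed, by induction the sum is at most $\frac14(g_1+V_{N-1}(g_1))$. This is nondecreasing in $g_1$, because $V_{N-1}$ is $1$-Lipschitz, and it equals $V_N(x)$ at $g_1=\Lambda(x)$. For vectors we write $\pi(p)=\sum_i\pi(p_i)$.

*The polytope.* Define $Y$ by $(p,q,t)\in U_r$, by (3.5), and by
$$q=(z_{s-r+1},\dots,z_s),\qquad g_{i0}=p_i,\qquad 0\le g_{ij}\le\Lambda(g_{i,j-1})\quad(1\le i\le r,\ 1\le j\le N),$$
$$t\ge\sum_{i=1}^r\Big(p_i-\sum_{j=1}^N4^{-j}g_{ij}\Big)+h\sum_{k=1}^s\beta^kz_k.$$
These conditions form a linear system of polynomial size. By (3.6) and the preceding paragraph, each point of $Y$ satisfies
$$t\ge\pi(p)+h\Theta(p)+\tfrac h2\beta^s\|z-z(p)\|_\infty.\tag{3.8}$$
For each $p\in[0,1]^r$, the set $Y$ contains the point $y(p)$ with $q=\Phi(p)$, $z=z(p)$, $g_{ij}=\Lambda^j(p_i)$ and $t=\pi(p)+h\Theta(p)$.

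Let $y$ be an $\varepsilon$-solution and put $d=\|z-z(p)\|_\infty$. Since $c_r\le11$, Lemma 3.1 and (3.8) give
$$-\tfrac12h^2\le f(y,y(q))\le\tfrac12h^2+h|p-q|-\tfrac12|p-q|^2-\tfrac h2\beta^sd.$$
Using $h|p-q|\le h^2+\frac14|p-q|^2$, we get $\frac14|p-q|^2+\frac h2\beta^sd\le2h^2$. So $|p-q|\le3h$ and $d\le4h\beta^{-s}$. As $\|\Phi(p)-p\|_\infty\le d+|p-q|$, part (i) follows from the choice of $h$.

Finally, let $p$ be as in (ii). Then $p\in h\mathbb Z^r$, since $N\ge M$. For every $v\in Y$, (3.7) and (3.8) give
$$f(y(p),v)\ge\pi(p')-|p|^2-2\langle p,p'-p\rangle+h\big(\Theta(p')-\Theta(p)\big)\ge h\|p'-p\|_1-h|p'-p|\ge0.$$
By Lemma 3.1(i), $y(p)$ is an exact solution. □

**Theorem 3.3** *In the explicit model with $C=L^4$, it is PPAD-hard to find an $\varepsilon$-solution of (VDP), even when (H1)–(H3) hold.*

*Proof* Take a circuit from Theorem 2.3 in the form above. Prescribe at each gate whether $A_k\ge0$ or $A_k\le0$. The inputs with this pattern form a rational polytope in $[0,1]^2$ on which $\Phi$ is affine. The polytope and the affine map have descriptions of polynomial length, uniformly over all patterns.

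The minimum of $\|\Phi(p)-p\|_\infty$ on such a polytope is the value of a linear program. Hence there is a polynomially bounded $M$ such that each of these minima is either zero or greater than $2^{-M}$.

Apply Lemma 3.2 with $r=2$ and this $M$. An $\varepsilon$-solution gives a point $p$ with $\|\Phi(p)-p\|_\infty\le2^{-M}$. The linear program for the pattern of $p$ therefore has value zero, and solving it yields a fixed point of $\Phi$. □

The next theorem shows that (H2) is worth exactly one dimension.

**Theorem 3.4** *Consider the explicit model under (H3), without assuming (H2).*

*(i) If $m\le2$ and $C$ is a fixed computable cone, an $\varepsilon$-solution can be found in polynomial time.*

*(ii) If $C=\mathbb R^3_+$ and $e=(1,1,1)$, finding an $\varepsilon$-solution is PPAD-hard.*

*Proof* (i) If $m=1$, the only possible test succeeds, since (2.1) with $y=v_\xi$ would contradict (H3).

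Let $m=2$, so that $D$ is an interval. Let $\Gamma$ bound $|G|$, put $h=\varepsilon/(3\Gamma)$, and let $w(v)$ be the first coordinate of $G(v,v)$. Suppose that all the tests below fail. By (2.1) and (H3), for each tested $\xi$ there is $\zeta\in D$ with $w(v_\xi)(\zeta-\xi)>\varepsilon/3$. Thus $w(v_\xi)\ne0$. It is positive if $\xi$ is within $h$ of the left end of $D$, and negative if $\xi$ is within $h$ of the right end.

Starting from two such rational points, bisection gives, in polynomially many tests, points $\xi,\xi'$ with $|\xi-\xi'|\le h$ and $w(v_\xi)w(v_{\xi'})<0$. Some $v\in[v_\xi,v_{\xi'}]$ has $w(v)=0$. Both $\langle\hat\xi,G(v,v_\xi)\rangle$ and $\langle\hat\xi,G(v,v_{\xi'})\rangle$ are negative by (2.1) and the choice of $h$. Affinity in the second variable gives $\sigma(G(v,v))=\langle\hat\xi,G(v,v)\rangle<0$, contrary to (H3). So one of the tests succeeds.

(ii) Here $\sigma(z)=\max_jz_j$. Take $Y$ and $\varepsilon$ from the proof of Theorem 3.3, and let $Y'=Y\times[0,2]^2$. Put $\omega_1=(0,0)$, $\omega_2=(4,0)$ and $\omega_3=(0,4)$. Define a biaffine map $G':Y'\times Y'\to\mathbb R^3$ by
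$$G'_j\big((y,b),(v,b')\big)=\ell(y,v)+\tfrac12\langle b',p+q\rangle+\tfrac12\langle\omega_j,p+q-b'\rangle.$$
The point $p+q\in[0,2]^2$ is a convex combination of the $\omega_j$. The same combination of the $G'_j$ equals $f(y,v)$. Hence $\max_jG'_j\ge f(y,v)$, with equality when $b'=p+q$.

Since $f(y,y)\ge0$, the map $G'$ satisfies (H3). Every $\varepsilon$-solution $(y,b)$ for $G'$ satisfies $f(y,v)\ge-\varepsilon$ for all $v\in Y$. The proof of Lemma 3.2(i) used only the weaker inequality $f(y,v)\ge-11\varepsilon$. So a fixed point of $\Phi$ is recovered as in Theorem 3.3. □

## 4 Applications to bilevel problem

Theorem 4.5 in [1] treats a bilevel problem through the convexity of its feasible set. For (BLP), we first determine how many convex sets are needed in place of one.

**Theorem 4.1** *Let $m\ge3$.*

*(i) Under the assumptions of Theorem 3.1, there are $O((\Gamma/\varepsilon)^{(m-2)/2})$ convex subsets of $Q_\varepsilon$ whose union contains $Q$.*

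*(ii) For $C=L^m$, there is a biaffine instance satisfying (H1)–(H3) for which every such family has $\Omega(\varepsilon^{-(m-2)/2})$ members.*

*Proof* (i) Use the grid from the proof of Theorem 3.1, with $\xi_p=\Pi(p)$ and $K=r=m-2$. It has $O((\Gamma/\varepsilon)^{r/2})$ points. We show that the sets $Q_\varepsilon(\xi_p)$ cover $Q$.

Let $y\in Q$, take $v^*$ from Lemma 2.1(ii), and write $G(y,v^*)=(w,\tau)$. Let $\zeta$ maximize $\langle w,\cdot\rangle$ on $D$, so that $\langle w,\zeta\rangle+\tau\ge0$. It suffices to find a grid point $p$ with $\langle w,\zeta-\xi_p\rangle\le\varepsilon$.

We may assume $w\ne0$. The ray $\zeta+\mathbb R_+w$ meets $\partial B$ at a point $x$ with $\Pi(x)=\zeta$ and $|x-\zeta|\ge1$. Let $p$ be a vertex of a cell containing $x$. The calculation for (3.1) gives $\langle x-\zeta,\zeta-\xi_p\rangle\le|x-p|^2\le rh^2$. Hence $\langle w,\zeta-\xi_p\rangle\le\Gamma rh^2\le\varepsilon$.

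(ii) Take $\Phi(p)=p$ in Example 3.1. Suppose that a convex subset of $Q_\varepsilon$ contains the solutions lying over $p_1$ and $p_2$. Applying (3.4) to their midpoint gives $\frac14|p_1-p_2|^2\le c_r\varepsilon$. The family therefore yields a cover of $[0,1]^r$ by sets of diameter at most $2\sqrt{c_r\varepsilon}$. By comparison of volumes, it has $\Omega(\varepsilon^{-r/2})$ members. □

**Theorem 4.2** *Consider (BLP) in the explicit model, with rational $\phi$, under (H1)–(H3).*

*(i) If $C$ is given by finitely many rational linear inequalities, then (BLP) can be solved exactly in polynomial time.*

*(ii) If $C=L^3$, it is NP-hard to find $y\in Q_\varepsilon$ with $\phi(y)\le\min_Q\phi+\frac14$.*

*Proof* (i) By Lemma 2.1(ii), $Q$ is the union of the sets $Q_0(\xi)$ over the extreme points $\xi$ of $D$. Up to scaling, the corresponding vectors $\hat\xi$ occur among the inequalities defining $C$. Dualizing the linear program $\min_{v\in Y}\langle\hat\xi,G(y,v)\rangle$ describes $Q_0(\xi)$ as the projection of a polyhedron of polynomial size. So one linear program for each defining inequality suffices.

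(ii) We reduce from the maximum cut problem, which is NP-hard [16]. Consider a graph with vertices $1,\dots,\nu$, edge set $E$ and maximum cut size $\mu$. For $p\in[0,1]$ and $1\le k\le\nu$, put
$$x_k=\Lambda^{k-1}(p),\qquad b_k=\min\big\{1,\max\{0,\,2^\nu(x_k-\tfrac12)+\tfrac12\}\big\}.$$

Every vector in $\{0,1\}^\nu$ occurs as $(b_k)$ for some $p\in2^{-\nu-1}\mathbb Z$. To see this, start from $x_{\nu+1}=1/2$ and work backwards. Take $x_k=x_{k+1}/2$ if the desired bit is $0$, and $x_k=1-x_{k+1}/2$ if it is $1$. Each $x_k$ with $k\le\nu$ is then a multiple of $2^{-\nu-1}$ lying strictly on the required side of $1/2$. So $p=x_1$ gives the desired bits.

Build a circuit of polynomial size whose last two gates are
$$z_{s-1}(p)=\sum_{ij\in E}|b_i-b_j|,\qquad z_s(p)=p.$$
The sum is a convex function of $b\in[0,1]^\nu$. Hence $z_{s-1}(p)\le\mu$ for all $p$, with equality at some $p\in2^{-\nu-1}\mathbb Z$.

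Apply Lemma 3.2 with $r=1$ and $M=\nu+1$, and let $\phi(y)=-z_{s-1}$. Since $\Phi$ is the identity, Lemma 3.2(ii) gives $\min_Q\phi\le-\mu$. A point $y$ as in the statement therefore has $z_{s-1}\ge\mu-\frac14$. By Lemma 3.2(i), it also has $z_{s-1}\le\mu+\frac14$. Rounding $z_{s-1}$ gives $\mu$. □

**Remark 4.1** The hardness results in the explicit model use an exponentially small tolerance. For (VDP) under (H1)–(H3) and a fixed computable cone, a tolerance of inverse polynomial size cannot give hardness: testing all grid points in the proof of Theorem 3.1 takes time polynomial in the input length and $\Gamma/\varepsilon$. Also, by Theorem 4.2(i), the cone $L^4$ in Theorem 3.3 cannot be replaced by a fixed rational polyhedral cone of any dimension, unless every problem in PPAD is solvable in polynomial time.
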